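\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The Exact Kurdyka--{\L}ojasiewicz Threshold for\\ Nonconvex Linearized Bregman Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorem of Zhang, Zhang and Yang for nonconvex linearized Bregman iterations (LBreI) assumes the Kurdyka--{\L}ojasiewicz (KL) property of a primal--dual surrogate function. We determine when a KL inequality for the energy alone is enough, for bounded iterates, constant parameters and the usual step sizes. Let the energy have H\"older smoothness of order $r\ge2$ and KL exponent $\theta\in[1/2,1)$. With the $\ell_1$ regularizer and the Euclidean kernel, convergence is guaranteed in all dimensions if and only if $\theta<\theta^*(r)$, where $\theta^*(r)$ equals $(r-1)/r$ on $[2,3]$, $2/3$ on $[3,4]$, and $(2r-2)/(2r+1)$ on $[4,\infty)$. In particular, LBreI started at zero can circle forever on a $C^2$ energy satisfying the global Polyak--{\L}ojasiewicz inequality. If all real-valued convex regularizers and differentiable strongly convex kernels are allowed, the exact threshold is $\min\{(r-1)/r,2/3\}$.
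\end{abstract}

\section{Introduction}
Suppose that a sparse signal is to be recovered from nonlinear measurements, and that the misfit is measured by a smooth nonconvex energy $E:\RR^n\to\RR$. If $E$ satisfies a Kurdyka--{\L}ojasiewicz (KL) inequality, then bounded gradient descent sequences converge \cite{AMA,ABS}. To promote sparsity, one replaces gradient descent by linearized Bregman iterations. Does the same inequality still guarantee convergence?

We show that the answer depends on how the KL exponent compares with the smoothness of $E$, and we locate the boundary exactly.

\subsection{Linearized Bregman iterations}
Given a convex regularizer $R$, a kernel $h$ and parameters $\delta,\mu>0$, the linearized Bregman iterations (LBreI) read
\begin{equation}\label{LB}
x^{k+1}=\arg\min_x\Big\{\ip{\nabla E(x^k)}{x-x^k}+\frac1\delta D_h(x,x^k)+\mu D_R^{p^k}(x,x^k)\Big\},
\end{equation}
where $p^k\in\partial R(x^k)$ is updated by the optimality condition. We call the case $h=\frac12\|\cdot\|^2$, $R=\|\cdot\|_1$ the \emph{classical} LBreI. It was developed for compressed sensing \cite{YOGD,COS} and is also used to train sparse networks \cite{BRTB}.

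Benning, Betcke, Ehrhardt and Sch\"onlieb \cite{BBES} proved convergence for nonconvex energies with a Lipschitz gradient. Zhang, Zhang and Yang \cite[Theorem 4.2]{ZZY} extended this to kernels for which $Lh-E$ is convex. Both theorems impose the KL property on the surrogate
\begin{equation}\label{sur}
E(x)+\mu\big(R(x)+R^*(p)-\ip xp\big).
\end{equation}
This holds when $E$ and $R$ are semialgebraic. However, the KL property is not preserved by sums, so these theorems do not answer the question above.

\subsection{Beyond the surrogate function}
Chen, Fan and So \cite{CFS} recently obtained convergence of Bregman methods with separable smooth kernels. They use a KL inequality scaled by the kernel, which they verify for subanalytic objectives and kernels with closed domain.

The closest negative results that we know are those of Benning, Riis and Sch\"onlieb \cite[Appendix A]{BRS} and of Anagnostides, Panageas, Patris and Sandholm \cite{APPS}. They start from a spiralling trajectory, of the kind described in \cite{AMA}, and use the memory of the dual variable to produce nonstationary limit points in constrained problems. We borrow both ingredients. In those examples the underlying descent method already fails to converge. In ours the energy has a KL exponent, so gradient descent converges and the failure is caused by the regularizer.

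\subsection{Contribution and organization}
Let $\cC^r$ be the H\"older class of order $r$, and put
\begin{equation}\label{thr}
\theta^*(r):=\begin{cases}(r-1)/r,&2\le r\le3,\\ 2/3,&3\le r\le4,\\ (2r-2)/(2r+1),&r\ge4.\end{cases}
\end{equation}
We consider bounded iterates, constant $\delta$ and $\mu$, the step sizes of \cite{ZZY}, and an energy $E\in\cC^r$ with KL exponent $\theta\in[1/2,1)$. Nothing is assumed about \eqref{sur}. Our results are the following.
\begin{itemize}
\item If $\theta<\theta^*(r)$, the classical LBreI has finite length (Theorem \ref{main2}). Thus every exponent below one suffices for a $C^\infty$ energy.
\item If $\theta<\min\{(r-1)/r,2/3\}$, the same holds for every real-valued convex $R$ and every differentiable strongly convex $h:\RR^n\to\RR$ (Theorem \ref{main1}).
\item Both statements fail at the threshold, in dimension at most six and from $x^0=p^0=0$ (Theorem \ref{main3}). The second fails at $\theta=2/3$ even for a $C^\infty$ energy.
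\end{itemize}

The following heuristic explains \eqref{thr}. At height $t$ above the limiting energy, the gradient has size at least $t^\theta$. It can stay hidden in the inactive coordinates if it reverses direction every $t^{-\theta}$ steps. A path of infinite length moves at speed about $t$, so each reversal takes place over a distance $\ell=t^{1-\theta}$. At that scale, a $\cC^r$ function can supply an oscillating force of size $\ell^{r-1}$. Rotating the gradient directly needs a force $t^\theta$, which gives the first branch. Alternatively, one can shake an active coordinate with amplitude $t^{\theta/2}$ and let its square rotate the gradient. This needs only a force $t^{3\theta/2}$, which gives the third branch. It is compatible with speed $t$ only when $\theta\ge2/3$.

Section \ref{s2} collects the tools, and Section \ref{s3} describes the framework. Section \ref{s4} proves convergence, Section \ref{s5} constructs the counterexamples, and Section \ref{s6} concludes.

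\section{Preliminaries}\label{s2}
We write $\Delta x^k=x^{k+1}-x^k$. The letter $C$ denotes positive constants that may change from line to line, and $a\asymp b$ means $b/C\le a\le Cb$. The Bregman distance is $D_R^p(x,y)=R(x)-R(y)-\ip p{x-y}$ with $p\in\partial R(y)$. The symmetry coefficient \cite{BBT} is $\alpha(h)=\inf_{x\ne y}D_h(x,y)/D_h(y,x)$.

\subsection{Smoothness and the KL exponent}
Write $r=m+\nu$ with $m$ an integer and $0<\nu\le1$. The class $\cC^r$ consists of the $C^m$ functions whose $m$th derivatives are locally $\nu$-H\"older. In particular, $\cC^2$ means a locally Lipschitz gradient. If $E\in\cC^r$ with $2<r\le3$, then on bounded sets
\begin{align}
\|\nabla E(x)-\nabla E(y)-\nabla^2E(y)(x-y)\|&\le C\|x-y\|^{r-1},\label{tay}\\
|\ip{\nabla E(x)+\nabla E(y)}{x-y}-2(E(x)-E(y))|&\le C\|x-y\|^r.\label{trap}
\end{align}

\begin{definition}
A $C^1$ function $E$ has KL exponent $\theta\in[1/2,1)$ if every point $\bar x$ has a neighborhood on which $(E(x)-E(\bar x))_+^\theta\le C\|\nabla E(x)\|$ for some $C$.
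\end{definition}
This property implies the same property for larger exponents. The inequality holds with $\theta=1/2$ at noncritical points, and at nondegenerate critical points of a $C^2$ function.

\subsection{Semialgebraic sets of bounded complexity}
A collection of semialgebraic sets or maps has \emph{bounded complexity} if its members are described by boundedly many polynomial inequalities of bounded degree. The coefficients are unrestricted. We use the following standard facts \cite{BCR,vdD}.
\begin{itemize}
\item Sets defined by a fixed first-order formula from sets of bounded complexity have bounded complexity. Selections from their fibers can be chosen with bounded complexity. Such subsets of $\RR$ have boundedly many components.
\item Semialgebraic sets and maps are $C^\infty$ outside a subset of smaller dimension, and taking the closure preserves dimension. A smooth real semialgebraic function has finitely many critical values.
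\end{itemize}
The next result is stated in \cite{Bro,LS} for Hausdorff limits of compact sets. The form below follows by mapping $\RR^N$ semialgebraically onto an open ball.

\begin{lemma}[\cite{Bro,LS}]\label{limit}
Every sequence of semialgebraic subsets of $\RR^N$ of bounded complexity has a subsequence that converges, in the Painlev\'e--Kuratowski sense, to a semialgebraic set.
\end{lemma}

We also use a Bernstein-type inequality, whose short proof is in the Appendix.

\begin{lemma}\label{tame}
Given boundedly many real functions $\phi$ of bounded complexity on an interval $I$, there is a subinterval of length at least $|I|/C$ on which all of them are $C^1$ and satisfy $|\phi'|\le C|\phi|/|I|$. The constant depends only on these bounds.
\end{lemma}
On this subinterval, each $|\phi|$ varies by at most a constant factor.

\section{The algorithmic framework}\label{s3}
The scheme \eqref{LB} is the framework of \cite{ZZY} with constant parameters and without its penalty term ($\beta=0$ there). With $g=h+\delta\mu R$ and $q^k=\nabla h(x^k)+\delta\mu p^k$, it becomes
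\begin{equation}\label{MD}
q^{k+1}=q^k-\delta\nabla E(x^k),\qquad q^{k+1}\in\partial g(x^{k+1}).
\end{equation}

\begin{assumption}\label{ass}
(i) $h:\RR^n\to\RR$ is differentiable and strongly convex, and $R:\RR^n\to\RR$ is convex. (ii) $E$ is $C^1$, $Lh-E$ is convex, and $0<\delta L<1+\alpha(h)$. (iii) The sequence $\{x^k\}$ is bounded.
\end{assumption}
For the Euclidean kernel, the step size condition is $\delta L<2$. The proof of \eqref{desc} below does not use (iii). Hence (iii) holds whenever $\{E\le E(x^0)\}$ is bounded.

\begin{lemma}[Basic estimates]
Under Assumption \ref{ass}, $E(x^k)$ decreases to a limit $E^*$. Put $t_k=E(x^k)-E^*$ and $S_k=\ip{\Delta q^k}{\Delta x^k}$. Then, for arbitrary vectors $V^j$ and all $y$ in a bounded set,
\begin{gather}
\|\Delta x^k\|^2\le CS_k,\qquad S_k\le C(t_k-t_{k+1}),\label{desc}\\
\Big|\sum_{j=k}^{l}\ip{\nabla E(x^j)}{V^j}\Big|\le C\Big(\|V^k\|+\sum_{j=k}^{l-1}\|\Delta V^j\|\Big),\label{abel}\\
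\sum_{j=k}^{l}\ip{\nabla E(x^j)}{x^j-y}\le C(\|x^k-y\|+t_k).\label{vir}
\end{gather}
\end{lemma}
\begin{proof}
The first inequality is strong convexity. We have $S_k\ge(1+\alpha(h))D_h(x^{k+1},x^k)$, so the convexity of $Lh-E$ gives
\[
\delta(E(x^k)-E(x^{k+1}))\ge S_k-\delta LD_h(x^{k+1},x^k)\ge\Big(1-\frac{\delta L}{1+\alpha(h)}\Big)S_k.
\]
Since $g$ is locally Lipschitz, $\{q^k\}$ is bounded. Summation by parts in \eqref{MD} then gives \eqref{abel}. Finally, let $D_j=D_g^{q^j}(y,x^j)\ge0$. The subgradient inequality at $x^j$ yields
\[
D_j-D_{j+1}\ge\delta\ip{\nabla E(x^j)}{x^{j+1}-y}=\delta\ip{\nabla E(x^j)}{x^j-y}-S_j.
\]
Sum over $j$ and use $D_k\le C\|x^k-y\|$ to obtain \eqref{vir}.
\end{proof}

\section{Convergence analysis}\label{s4}
\subsection{Assumptions and slow windows}
Throughout this section, Assumption \ref{ass} holds and $E$ has KL exponent $\theta$. The set of limit points is compact, and $E=E^*$ on it. Therefore, on a neighborhood of this set,
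\begin{equation}\label{KL}
(E(y)-E^*)_+^\theta\le C\|\nabla E(y)\|.
\end{equation}

A \emph{window} is an interval with integer endpoints. Given $t>0$ and $\epsilon\in(0,1/2)$, put $v=t^{1-\epsilon}$. We call the window $[k,k+M]$ \emph{slow} if
\[
t\le t_j\le2t\quad\text{and}\quad t_k-t_j\le(j-k)v^2\qquad(k\le j\le k+M).
\]
By \eqref{desc} and the Cauchy--Schwarz inequality, a slow window satisfies
\begin{equation}\label{slow}
\|x^j-x^k\|\le C(j-k)v.
\end{equation}
As $t\to0$, its first index tends to infinity. Hence \eqref{KL} applies to all points at distance $o(1)$ from $x^k$.

\begin{lemma}[Finite length]\label{length}
Fix $\epsilon$. Suppose that for every small $t$ there is an integer $M\le t^{2\epsilon-1}$ such that no window of length $M$ is slow. Then $\sum_k\|\Delta x^k\|<\infty$, and the limit of $\{x^k\}$ is a critical point of $E$.
\end{lemma}
\begin{proof}
The indices with $t<t_k\le2t$ are consecutive. If $k$ is such an index and is not among the last $M$, then $t_k-t_j>(j-k)v^2$ for some $j\in(k,k+M]$. Repeating this from $j$ shows that there are at most $M+1+t/v^2\le Ct^{2\epsilon-1}$ such indices. By \eqref{desc} and Cauchy--Schwarz, their steps have total length at most $Ct^\epsilon$. This is summable over dyadic $t$, and steps with $t_k=0$ vanish. Finally, \eqref{abel} with constant $V^j$ shows that the gradient at the limit is zero.
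\end{proof}

\subsection{Convergence for general regularizers}
\begin{theorem}\label{main1}
Let Assumption \ref{ass} hold, and let $E\in\cC^r$ have KL exponent $\theta<\min\{(r-1)/r,2/3\}$. Then $\{x^k\}$ has finite length and converges to a critical point of $E$.
\end{theorem}
\begin{proof}
We may assume $2<r\le3$. Put $\Lambda=\lceil t^{-2\epsilon}\rceil$, $m_0=\lceil t^{-\theta}\rceil$ and $M=m_0\Lambda^{2n+1}$. Since $r\theta<r-1$, we can fix $\epsilon$ so small that $(Mv)^{r-1}\le1/M$ and $M\le t^{2\epsilon-1}$ for small $t$.

Suppose that $[k,k+M]$ is slow. Work in an orthonormal eigenbasis of $\nabla^2E(x^k)$, with eigenvalues $\lambda_i$, and let $b_i$ be the coordinates of $\nabla E(x^k)$. Set $T_i=(|\lambda_i|v)^{-1/2}\in[1,\infty]$. Averaging \eqref{tay} over the first $m$ iterates and using \eqref{abel} and \eqref{slow}, we get
\begin{equation}\label{bi}
|b_i|\le C(1/m+m/T_i^2)\qquad(1\le m\le M).
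\end{equation}
The $n+1$ intervals $(m/\Lambda,m\Lambda)$ with $m=m_0\Lambda^{2l}$, $0\le l\le n$, are disjoint. Fix such an $m$ whose interval contains no $T_i$.

If $T_i\le m/\Lambda$, then \eqref{bi} at $\lceil T_i\rceil$ gives $|b_i/\lambda_i|\le Cvm/\Lambda$. If $T_i\ge m\Lambda$, then \eqref{bi} at $m\Lambda$ gives $|b_i|\le C/(m\Lambda)$. Obtain $y$ from $x^k$ by subtracting $b_i/\lambda_i$ in each coordinate of the first kind. By \eqref{tay},
\[
\|y-x^k\|\le Cvm/\Lambda,\qquad\|\nabla E(y)\|\le C/(m\Lambda).
\]
Hence $(E(y)-E^*)_+=o(t)$ by \eqref{KL}. For $k\le j<k+m$ we have $\|x^j-y\|\le Cmv$. Also $(mv)^r\le mv/M\le v/\Lambda\le t^{1+\epsilon}$. Thus \eqref{trap} gives
\[
\ip{\nabla E(x^j)}{x^j-y}\ge2t-o(t)-Cv/\Lambda\ge t.
\]
Now \eqref{vir} yields $mt\le C(mt^{1+\epsilon}+t)$, which is false for small $t$. Lemma \ref{length} completes the proof.
\end{proof}

\subsection{Convergence for the $\ell_1$ regularizer}
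For the classical LBreI it remains to treat $r>4$. We will show that, on a long part of a slow window, the iterates follow a polynomial curve as accurately as the Taylor remainder of $E$ permits. The argument follows the excess-decay scheme of elliptic regularity theory \cite{Gia}.

Replace $E$ by $\delta E$ and $p^k$ by $\delta\mu p^k$. Then $\nabla^2E\preceq LI$ with $L<2$, and
\begin{equation}\label{l1}
\Delta x^k+\Delta p^k=-\nabla E(x^k),\qquad x_i^k\Delta p_i^k\le0\le x_i^{k+1}\Delta p_i^k.
\end{equation}
Assume $\theta<\theta^*(r)$. Choose $\vartheta$ with $\max\{\theta,2/3\}<\vartheta<\theta^*(r)$. Then choose $\epsilon>0$ and a positive integer $Q$ with
\begin{equation}\label{par}
(1-\vartheta-\epsilon)(r-1)>\tfrac32\vartheta,\qquad\vartheta<1-2\epsilon,\qquad\vartheta\big(1-\tfrac3{2Q}\big)>\theta.
\end{equation}
Set $M=\lceil t^{-\vartheta}\rceil$ and $\eta=M^{-3/2}$. Note that $Mv\to0$ and $\eta=o(t)$.

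Suppose that $I_0=[k_0,k_0+M]$ is slow. Let $P$ be the Taylor polynomial of $E$ at $x^{k_0}$, of degree $\lceil r\rceil-1$. For small $t$, \eqref{par} gives
\begin{equation}\label{err}
\|\nabla E-\nabla P\|\le\eta\quad\text{at distance }O(Mv)\text{ from }x^{k_0}.
\end{equation}
On a ball of fixed radius about $x^{k_0}$, we also have $-CI\preceq\nabla^2P\preceq L_1I$ with a fixed $L_1<2$.

Let $\cP$ be the space of polynomial curves $\RR\to\RR^n$ of degree at most $D=2Q+1$. For $c\in\cP$ and a window $I\subset I_0$, define
\[
\xi^k=x^k-c(k),\qquad d_k^2=\|\Delta\xi^k\|^2+\ip{\Delta p^k}{\Delta x^k},\qquad\cE(I,c)^2=\frac1{|I|}\sum_Id_k^2.
\]
Here $\sum_I$ runs over the $k$ with $[k,k+1]\subset I$. The \emph{excess} of $I$ is $\cE(I)=\min_{c\in\cP}\cE(I,c)$. We normalize a minimizing curve by $\xi=0$ at the left endpoint, so that
\begin{equation}\label{amp}
\max_I\|\xi^k\|\le\sum_I\|\Delta\xi^k\|\le|I|\,\cE(I)\le CMv.
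\end{equation}
The last inequality follows from \eqref{desc} by comparison with a constant curve.

\begin{lemma}[Energy estimate]\label{energy}
Let $I\subset I_0$ be a window of length $T$. Let $c\in\cP$ and $\eta\le b\le e$ satisfy $\max_I\|x^k-c(k)\|\le bT$ and $\cE(I,c)\le e$. Suppose that $t$, $1/T$ and $bT$ are sufficiently small, and put $K=bTe+e^2$. Then there are a window $I'\subset I$ with $|I'|\ge T/C$, a curve $\tilde c\in\cP$, a ball $B=\{\|\xi\|\le C_0bT\}$, and a $C^1$ function $u(\tau,\xi)$ of bounded complexity on $I'\times B$ with the following properties. If $\xi^k$ and $d_k$ are formed with $\tilde c$, then $\xi^k\in B$ and
\begin{itemize}
\item[(i)] $\|\nabla_\xi u(k,\xi^k)+\Delta\xi^k+\Delta p^k\|\le\eta$ and $\sum_i|\xi_i^k\Delta p_i^k|\le d_k^2$;
\item[(ii)] $T|\partial_\tau u|\le C\big(|u|+\sum_i|\xi_i\partial_{\xi_i}u|+K\big)$ on $I'\times B$;
\item[(iii)] $\sum_{I'}d_k^2+\max_{I'}|u_k|+\sum_{I'}|\Delta u_k|\le CK$, where $u_k=u(k,\xi^k)$.
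\end{itemize}
In particular, $\cE(I')^2\le C(be+e^2/T)$. The constants do not depend on $t,I,c,b,e$.
\end{lemma}
\begin{proof}
\emph{Step 1: a moving frame.} By Lemma \ref{tame}, after shrinking $I$ by a constant factor we have $|c_i'|\le C|c_i|/T$ for all $i$. If $|c_i|>bT$ throughout, then $x_i^k$ has a constant nonzero sign and $p_i^k$ is constant. Otherwise $|c_i|\le CbT$ and $|c_i'|\le Cb$, and we replace $c_i$ by zero. This defines $\tilde c$. We now have $\xi^k\in B$ and $\sum_Id_k^2\le CTe^2$. Moreover, $\xi_i^k=x_i^k$ in every coordinate in which $p^k$ changes. Put
\[
f(\tau,\xi)=P(\tilde c(\tau)+\xi)+\ip{\tilde c(\tau+1)-\tilde c(\tau)}{\xi},\qquad\fm(\tau,\xi)=\sum_i|\xi_i\partial_{\xi_i}f(\tau,\xi)|.
\]
By Markov's inequality, a polynomial of degree $D$ is bounded on a long window by twice its maximum modulus at the integers. Hence the points $\tilde c(\tau)+\xi$ are close to $x^{k_0}$, and the bounds for $\nabla^2P$ hold for $\nabla_\xi^2f$.

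Relations \eqref{l1} and \eqref{err} give (i) with $f$ in place of $u$. Since $L_1<2$ and $\ip{\Delta p^k}{\Delta\xi^k}=\ip{\Delta p^k}{\Delta x^k}$, it follows that
\begin{equation}\label{fd}
f(k,\xi^{k+1})-f(k,\xi^k)\le-d_k^2/C+C\eta^2,\qquad\fm(k,\xi^k)\le CbT(d_k+\eta)+d_k^2.
\end{equation}

\emph{Step 2: almost critical values.} This step is a variant of Yomdin's quantitative Sard theorem \cite{Yom}. For a constant $C_1$ chosen below, let
\[
Z(\tau)=\{f(\tau,\xi):\xi\in B,\ \fm(\tau,\xi)\le C_1K\}.
\]
This nonempty compact set has at most $N$ components, with $N$ independent of $C_1$. On a component of length $\ell>0$, select $\xi(z)$ of bounded complexity with $f(\tau,\xi(z))=z$ and $\fm\le C_1K$. At a point supplied by Lemma \ref{tame}, we get $1=\ip{\nabla_\xi f}{\xi'}\le CC_1K/\ell$. Hence every point of $Z(\tau)$ is within $CC_1K$ of one of the left endpoints $\phi_1(\tau),\dots,\phi_N(\tau)$ of the components, listed with repetition if necessary. These functions have bounded complexity.

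\emph{Step 3: dependence on time.} We claim that there is an interval $J\subset I$ of length at least $T/C$ such that every $u=f-\phi_l$ is $C^1$ on $J\times B$ and satisfies
\begin{equation}\label{time}
|\partial_\tau u(\tau,\xi)|+|u(\tau,\xi)-u(\tau-1,\xi)|\le\frac CT\big(|u(\tau,\xi)|+\fm(\tau,\xi)+K\big).
\end{equation}
The constants here are independent of $C_1$.

Treat the indices $l$ successively. First restrict to an interval on which $\phi_l$ is $C^1$. Select $\xi(\tau)\in B$ maximizing the ratio of the left side of \eqref{time} to the bracket on the right. Apply Lemma \ref{tame} to the coordinates of $\xi(\tau)$, to $U(\tau)=u(\tau,\xi(\tau))$, and to $\bar\fm(\tau)=\fm(\tau,\xi(\tau))$. On the resulting interval,
\[
|\partial_\tau u(\tau,\xi(\tau))|=|U'-\ip{\nabla_\xi f}{\xi'}|\le C(|U|+\bar\fm)/T.
\]
After dropping its first unit of length, we also have $|U(\tau)-U(\tau-1)|\le C|U(\tau)|/T$. Taylor's formula at $\xi(\tau-1)$ gives
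\[
|u(\tau-1,\xi(\tau))-U(\tau-1)|\le C\bar\fm(\tau-1)/T+Cb^2\le C(\bar\fm(\tau)+K)/T.
\]
Thus \eqref{time} holds at $\xi(\tau)$, and hence on all of $B$.

\emph{Step 4: summation.} Divide $J$ into $2N+1$ equal parts. Each of the $N+1$ odd-numbered parts contains an index with $d_k\le Ce$. By \eqref{fd}, we can fix $C_1$ so that $\fm(k,\xi^k)\le C_1K$ at these indices. At two of them, $k'<k''$, the value $f(k,\xi^k)$ is within $CK$ of the same $\phi_l(k)$. Take $I'=[k',k'']$ and $u=f-\phi_l$. Then $|I'|\ge T/C$, and (i) and (ii) hold.

By \eqref{fd} and \eqref{time}, we can write
\[
(1-\gamma_k)u_{k+1}=u_k+r_k-\pi_k,\qquad|\gamma_k|\le C/T,\quad\pi_k\ge d_k^2/C,\quad\sum_{I'}|r_k|\le CK.
\]
The last bound uses $\sum_I\fm(k,\xi^k)\le CTK$ and $T\eta^2\le K$. Multiply by the weights $\prod_{k'\le j<k}(1-\gamma_j)\asymp1$ and sum. Since $|u_{k'}|+|u_{k''}|\le CK$, we obtain $\sum_{I'}\pi_k\le CK$. The partial sums then give $|u_k|\le CK$, and the recurrence bounds $\sum_{I'}|\Delta u_k|$. This proves (iii).
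\end{proof}

\begin{lemma}[Smooth limits]\label{smooth}
Consider a sequence, indexed by $j$, of slow windows and subwindows $I$ such that $t\to0$, $T=|I|\to\infty$ and $\eta/e\to0$, where $e=\cE(I)$. Apply Lemma \ref{energy} to a minimizing curve with $b=e$, and let $k'$ be the left endpoint of $I'$. On a fixed small interval $[0,\tau_1]$, let $\xi_j$ be the piecewise linear function with $\xi_j((k-k')/T)=\xi^k/(eT)$. Then a subsequence of $\xi_j$ converges uniformly to a function that is $C^\infty$ on some subinterval.
\end{lemma}
\begin{proof}
\emph{Step 1: passage to the limit.} Put $U_j(\tau,\xi)=u(k'+T\tau,eT\xi)/(e^2T)$. With $k=k'+\lfloor T\tau\rfloor$, define the step functions
\[
z_j(\tau)=u_k/(e^2T),\qquad w_j(\tau)=\Delta\xi^k/e,\qquad\kappa_j(\tau)=d_k/e.
\]
Then $\xi_j'=w_j$ and $\|w_j\|\le\kappa_j$. By (iii), $\kappa_j$ is bounded in $L^2$, and $z_j$ is bounded with bounded variation. After passing to a subsequence, $\xi_j\to\bar\xi$ uniformly, $w_j\to\bar\xi'$ weakly in $L^2$, and $z_j\to\bar z$ pointwise, with $\bar z$ of bounded variation.

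Let $\Gamma_j$ be the set of all $(\tau,\xi,z,w,\kappa)$ with $\tau\in[0,\tau_1]$, $\|\xi\|\le C_0$, $z=U_j(\tau,\xi)$ and $\|w\|\le\kappa$, for which some $\varpi\in\RR^n$ satisfies
\begin{equation}\label{jet}
\|\nabla_\xi U_j(\tau,\xi)+w+\varpi\|\le\eta/e,\qquad\sum_i|\xi_i\varpi_i|\le\kappa^2/T.
\end{equation}
By (i), the rescaled data of every step belong to $\Gamma_j$, with $\varpi=\Delta p^k/e$. By Lemma \ref{limit}, we may assume that $\Gamma_j$ converges to a semialgebraic set $\Gamma$.

Write $X(\tau)=(\tau,\bar\xi(\tau),\bar z(\tau))$. Every cluster point $(w,\kappa)$ of $(w_j(\tau),\kappa_j(\tau))$ satisfies $(X(\tau),w,\kappa)\in\Gamma$. By Fatou's lemma, cluster points exist for almost every $\tau$. Thus $X(\tau)$ lies almost everywhere in the projection $\Gamma'$ of $\Gamma$ to the $(\tau,\xi,z)$-space.

\emph{Step 2: a chain rule on $\Gamma$.} We claim that every smooth semialgebraic arc $\gamma$ in $\Gamma$ with constant $\tau$ satisfies
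\begin{equation}\label{leg}
z'+\ip w{\xi'}=0.
\end{equation}
Otherwise, restrict to a compact subarc on which the left side never vanishes. Select maps $\gamma_j$ into $\Gamma_j$, of bounded complexity, that converge uniformly to $\gamma$. Apply Lemma \ref{tame} to the coordinates of $\gamma_j-\gamma$ and to the $\xi$-coordinates of $\gamma_j$. This gives a parameter value at which $\gamma_j'-\gamma'=o(1)$ and, along $\gamma_j$, $|\xi_i'|\le C|\xi_i|$.

At this value $\tau'=o(1)$, and $\partial_\tau U_j$ is bounded by (ii) and \eqref{jet}. Also $|\ip\varpi{\xi'}|\le C\kappa^2/T$. The chain rule along $\gamma_j$ therefore gives
\[
z'=\partial_\tau U_j\,\tau'+\ip{\nabla_\xi U_j}{\xi'}=-\ip w{\xi'}+o(1).
\]
This contradicts the choice of the subarc.

\emph{Step 3: a minimal stratum.} Choose a semialgebraic set $S\subset\Gamma'$ of least dimension that contains $X(\tau)$ for almost all $\tau$ in some interval. Outside a closed semialgebraic set of smaller dimension and finitely many values of $\tau$, the following two properties hold.
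\begin{itemize}
\item $S$ is a smooth manifold on which $d\tau\ne0$.
\item Relation \eqref{leg} holds for every tangent vector $(0,\xi',z')$ to $S$ and every $(w,\kappa)$ in the fiber of $\Gamma$.
\end{itemize}
Indeed, if the second property failed on a set of full dimension, we could select a violating $(w,\kappa)$ smoothly and semialgebraically on an open part of $S$. An arc in a slice of that part would contradict Step 2.

By minimality of $S$, there is an interior time $\tau_0$ at which $\bar z$ is continuous and $X(\tau_0)\in S$ is not exceptional. By \eqref{leg}, $(0,0,1)$ is not tangent to $S$ there. So, near $X(\tau_0)$, the set $S$ is the graph $z=U(\tau,\xi)$ of a smooth function over a smooth manifold $\mathcal M$ with $d\tau\ne0$. By continuity, $(\tau,\bar\xi(\tau))\in\mathcal M$ for $\tau$ near $\tau_0$.

Let $\Pi$ be the orthogonal projection onto the tangent space of the $\tau$-slice of $\mathcal M$, and let $\nabla U$ be the gradient along that slice. Evaluate both at $(\tau,\bar\xi(\tau))$. Relation \eqref{leg} says that $\Pi w+\nabla U=0$ on the fibers of $\Gamma$. Consequently, for each $\Lambda\ge1$, the functions $(\Pi w_j+\nabla U)\mathbf 1_{\{\kappa_j\le\Lambda\}}$ are bounded and tend to zero almost everywhere near $\tau_0$. The remaining part of $\Pi w_j+\nabla U$ has $L^1$ norm at most $C/\Lambda$. Hence
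\[
\Pi\bar\xi'=-\nabla U\quad\text{almost everywhere near }\tau_0.
\]
The normal part of $\bar\xi'$ is determined by the tangency of $(1,\bar\xi')$ to $\mathcal M$. Thus $(\tau,\bar\xi(\tau))$ is an integral curve of a smooth vector field, and $\bar\xi$ is smooth near $\tau_0$.
\end{proof}

\begin{lemma}[Polynomial approximation]\label{shadow}
For small $t$, every slow window $I_0$ of length $M$ contains a window $I$ with $|I|\ge M\eta^{1/Q}/C$ and $\cE(I)\le C\eta$.
\end{lemma}
\begin{proof}
We first show that there is a constant $C_*\ge2$ with the following property. If $t\le1/C_*$, $|I|\ge C_*$ and $\cE(I)\ge C_*\eta$, then some window $I'\subset I$ satisfies
\begin{equation}\label{decay}
1/C_*\le|I'|/|I|\le1/2,\qquad\cE(I')\le(|I'|/|I|)^Q\,\cE(I).
\end{equation}
If not, take a counterexample for each $C_*=j$ and apply Lemma \ref{smooth}. Let $\bar\xi$ be smooth near $\tau_0$, and let $\mathcal T$ be its Taylor polynomial of degree $D$ there. Put $\hat c(k)=\tilde c(k)+eT\,\mathcal T((k-k')/T)$.

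For a small fixed $s>0$, let $I_s$ be the largest window corresponding to a subinterval of $[\tau_0,\tau_0+s]$. For large $j$, uniform convergence and (iii) give
\[
\max_{I_s}\|x^k-\hat c(k)\|\le C's^De|I_s|,\qquad\cE(I_s,\hat c)\le C's^{-1/2}e,
\]
where $C'$ is independent of $s$ and $j$. Also $\eta\le C's^De$ for large $j$. Apply Lemma \ref{energy} once more, now to $I_s$ and $\hat c$. It gives a window $I'$ with $sT/C\le|I'|\le sT$ and
\[
\cE(I')^2\le C''\big(s^{D-1/2}+s^{-2}T^{-1}\big)e^2.
\]
Since $D-1/2>2Q$, taking first $s$ small and then $j$ large yields \eqref{decay}. This is a contradiction.

Now iterate \eqref{decay} from $I_0$, whose excess is at most $Cv\le1$. Every window $I$ obtained satisfies $\cE(I)\le(|I|/M)^Q$. As long as $\cE(I)\ge C_*\eta$, this gives $|I|\ge M\eta^{1/Q}\ge C_*$, so the iteration can continue. Since the lengths at least halve, it ends at a window with $\cE(I)<C_*\eta$ and $|I|\ge M\eta^{1/Q}/C_*$.
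\end{proof}

With these lemmas in hand, we can prove the second convergence theorem.

\begin{theorem}\label{main2}
Let $h=\frac12\|\cdot\|^2$ and $R=\|\cdot\|_1$, and let Assumption \ref{ass} hold. If $E\in\cC^r$ has KL exponent $\theta<\theta^*(r)$, then $\{x^k\}$ has finite length and converges to a critical point of $E$.
\end{theorem}
\begin{proof}
Theorem \ref{main1} covers $r\le4$. For $r>4$, by Lemma \ref{length} it suffices to exclude a slow window $I_0$ for small $t$. Take $I$ from Lemma \ref{shadow}, with length $T$ and a minimizing curve $c$. By \eqref{amp}, both the size and the total variation of $\xi^k$ on $I$ are at most $a:=C\eta T$. The choice of parameters gives
\[
T^{-1/\theta}=o(t),\qquad a^2+\eta\le C/T.
\]
Put $G_\tau(\xi)=\nabla P(c(\tau))+\nabla^2P(c(\tau))\xi$. By \eqref{err},
\begin{equation}\label{aff}
\|\nabla E(c(k)+\xi)-G_k(\xi)\|\le C/T\qquad(\|\xi\|\le a).
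\end{equation}
Select a minimizer $\zeta(\tau)$ of $\|G_\tau\|$ on this ball, with bounded complexity. Let $\rho(\tau)=\|G_\tau(\zeta(\tau))\|$ and $V(\tau)=G_\tau(\zeta(\tau))/\rho(\tau)$, with $V=0$ where $\rho=0$. Since $G_\tau$ is affine, $\ip{V(\tau)}{G_\tau(\xi)}\ge\rho(\tau)$ on the ball.

By Lemma \ref{tame}, there is a subwindow $I'$ of length at least $T/C$ on which $V$ has variation at most $C$, $\zeta$ has variation at most $Ca$, and $\rho$ varies by at most a constant factor. Then \eqref{abel} and \eqref{aff} give $\sum_{I'}\rho(k)\le C$, so $\rho\le C/T$ on $I'$.

The points $y^k=c(k)+\zeta(k)$ therefore satisfy $\|\nabla E(y^k)\|\le C/T$. By \eqref{KL}, $(E(y^k)-E^*)_+=o(t)$. Using \eqref{trap} with exponent three, we find
\[
\ip{\nabla E(x^k)}{x^k-y^k}\ge2t-o(t)-C(a/T+a^3)\ge2t-o(t)-C\eta\ge t.
\]
On the other hand, $x^k-y^k=\xi^k-\zeta(k)$ has size and variation at most $Ca$. Summing over $I'$ and applying \eqref{abel} gives $Tt\le C\eta T$. This contradicts $\eta=o(t)$.
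\end{proof}

\section{Counterexamples at the threshold}\label{s5}
We construct three examples and then collect their properties in Theorem \ref{main3}. Until then, $\mu=1$ and $\delta>0$ is small. Constants are independent of $\delta$ unless stated otherwise, and $D^j$ denotes derivatives of order $j$. We fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$.

\subsection{The common spiral}
Identify $\RR^2$ with $\mathbb C$. Let $\Omega_0$ be the unit circle about $z_0=(5,5)$. For $s\ge2$, put
\[
\sigma=1/\log s,\qquad t=\sigma^2/s,\qquad\ell=t^{1-\theta}/\sigma.
\]
Note that $\ell\le C\sigma$. Fix a smooth injective immersion $\zeta:[2,\infty)\to\RR^2\setminus\Omega_0$ such that
\begin{itemize}
\item $\zeta(s)=(s-4)(1,1)$ for $s\le5$, and both coordinates of $\zeta(s)$ are positive for $s>4$;
\item $\zeta(s)=z_0+(1+\sigma)e^{i\log\log s}$ for large $s$.
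\end{itemize}
Let $N(s)$ be a smooth unit vector transverse to $\zeta$ and equal to $e^{i\log\log s}$ for large $s$.

For small $\omega_0$, the formula $z=\zeta(s)+\omega\sigma N(s)$, with $s>2$ and $|\omega|<\omega_0$, defines coordinates on an open tube. On the compact initial part, this follows from transversality. On the tail, $\log s=e^\varphi$ and $\omega=(\|z-z_0\|-1)e^\varphi-1$, where $\varphi$ is a branch of the polar angle. Different turns are disjoint if $\omega_0<1/2$. These formulas also show that
\[
|D^j\log s|+|D^j\omega|\le C_j\sigma^{-j}\qquad(j\ge1).
\]
We regard functions of $(s,\omega)$ as functions of $z$. We say that $f(s)$ has \emph{order} $\phi(s)$ if $|(s\frac d{ds})^jf|\le C_j\phi$ for all $j\ge0$. In that case $|D^jf|\le C_j\phi\sigma^{-j}$.

\begin{lemma}\label{track}
There is a smooth function $V\asymp t$ on the tube such that $|D^jV|\le C_jt\sigma^{-j}$ and
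\[
\delta\nabla V(\zeta(s))=\zeta(s)-\zeta(s+\delta).
\]
Moreover, $V_0(s)=V(\zeta(s))$ is decreasing and has order $t$.
\end{lemma}
\begin{proof}
Let $b(s)=(\zeta(s+\delta)-\zeta(s))/\delta$. Both $b$ and $\zeta'$ have order $\sigma/s$. Also $\|\zeta'\|\asymp\sigma/s$ and $\|b-\zeta'\|\le C\delta\sigma/s^2$. For small $\delta$ we thus have $\ip b{\zeta'}\asymp\sigma^2/s^2$. Set
\[
V_0(s)=\int_s^\infty\ip b{\zeta'},\qquad V_1(s)=-\sigma\ip bN,\qquad V=V_0\exp(\omega V_1/V_0).
\]
Then $V_0\asymp t$, and $V_0$ and $V_1$ have order $t$. At $\omega=0$ we have $\partial_sV=-\ip b{\zeta'}$ and $\partial_\omega V=-\ip b{\sigma N}$, so $\nabla V=-b$.
\end{proof}

Define the phase $\psi(s)=\int_2^sV_0^\theta$. The function $s\psi'$ has order $st^\theta=\sigma/\ell$. Hence $|D^j\psi|\le C_j\ell^{-j}$ for $j\ge1$. Let $s_k=4+(k-1)\delta$ for $k\ge1$.

\begin{lemma}\label{osc}
For $m=1,2$, the partial sums of $\sum_k\psi'(s_k)e^{im\psi(s_k)}$ are bounded, by a constant that may depend on $\delta$.
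\end{lemma}
\begin{proof}
The increments $a_k=\psi(s_{k+1})-\psi(s_k)$ decrease to zero, and $\sum_k|a_k-\delta\psi'(s_k)|<\infty$ by monotonicity. For large $k$,
\[
a_ke^{im\psi(s_k)}=\frac{a_k}{e^{ima_k}-1}\big(e^{im\psi(s_{k+1})}-e^{im\psi(s_k)}\big).
\]
The first factor on the right is a smooth function of $a_k$, so it has bounded variation. Summation by parts completes the proof.
\end{proof}

Fix smooth cutoffs $\kappa_1,\kappa_2$ of $(s,\omega)$ with values in $[0,1]$. They are supported in $\{s\ge2.1,\ |\omega|\le\omega_0/2\}$ and are independent of $s$ for $s\ge3$. We require $\kappa_1=1$ near $\{s\ge3,\ \omega=0\}$, and $\kappa_2=1$ on the support of $\kappa_1$. Products containing these cutoffs are extended by zero. We use two elementary regularity criteria.
\begin{itemize}
\item[(R1)] A function that is smooth off a circle, and whose derivatives of order at most $m$ tend to zero at the circle, extends to a $C^m$ function. To see this, restrict to lines, which meet the circle at most twice.
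\item[(R2)] Let $f\in C^m$ be smooth off a closed set on which $D^mf=0$. Suppose that off this set $|D^mf|\le C\lambda^\nu$ and $|D^{m+1}f|\le C\lambda^{\nu-1}$, for some positive function $\lambda$ and some $\nu\in(0,1]$. Then $f\in\cC^{m+\nu}$. Indeed, for each $m$th derivative $G$, the function $\operatorname{sign}(G)|G|^{1/\nu}$ is Lipschitz.
\end{itemize}

\subsection{A first example: Rotating the gradient}\label{ex1}
Let $2\le r<3$ and $\theta=(r-1)/r$. On $\RR^2\times\RR^2$, define
\[
\Phi(y,z)=\chi\Big(\frac{\|y\|}{K\ell}\Big)\kappa_1V^{1/r}e^{i\psi},\qquad F=y-\Phi,\qquad E_0=\|F\|^r.
\]
Since $V^{1/r}\asymp\sigma\ell$, we have $|D^j\Phi|\le C_j\sigma\ell^{1-j}$. Fix $K$ so large that $\|D_y\Phi\|\le1/2$. Then
\begin{equation}\label{PL}
\|\nabla_yE_0\|\ge\tfrac r2E_0^\theta\quad\text{on }\RR^4.
\end{equation}

If $r=2$, then $|D^j(E_0-\|y\|^2)|\le C_j\sigma\ell^{2-j}$ on the support of $\Phi$. By (R1), $E_0$ is $C^2$ with a bounded Hessian. If $r>2$, then $\|F\|\le C\ell$ on the support of $\Phi$, so $|D^jE_0|\le C_j\|F\|^{r-j}$ wherever $F\ne0$. As $F$ is Lipschitz, $E_0$ is $C^2$, and (R2) gives $E_0\in\cC^r$. In both cases, for $s\ge4$,
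\begin{equation}\label{g1}
\nabla_zE_0(0,\zeta(s))=\nabla V(\zeta(s)),\qquad\nabla_yE_0(0,\zeta(s))=-r\psi'e^{i\psi}.
\end{equation}

To make the critical set compact, add $\varrho(\|(y_1,z)\|)$ to the first component of $F$. Here $\varrho$ is smooth, vanishes on $[0,R_0]$, has $\varrho''>0$ beyond $R_0$, and has $\varrho'\to\infty$. The radius $R_0$ is so large that nothing changes near the support of $\Phi$. Off that support, the new map is $(Y(y_1,z),y_2)$, where $Y=y_1+\varrho$ is convex and coercive. The only critical point of $Y$ is a nondegenerate minimum with $Y<0$. Hence the new map is a submersion at its zeros in this region, and the new energy $\|F\|^r$ has just one critical point with $F\ne0$, which is nondegenerate. This energy belongs to $\cC^r$, has KL exponent $\theta$, has a compact critical set, and satisfies \eqref{g1}.

\subsection{A second example: Shaking an active coordinate}\label{ex2}
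Let $r\ge4$ and $\theta=(2r-2)/(2r+1)\ge2/3$. Put $A=V_0^{\theta/2}$. Then
\begin{equation}\label{scales}
\psi'=A^2,\qquad A\le C\sigma\ell,\qquad A^3\le Ct,\qquad A^3\asymp(\sigma\ell)^{r-1}.
\end{equation}
Choose a smooth $w_0(s)$ that equals $s-4$ for $s\le4.5$, is positive for $s>4$, and equals one for $s\ge6$. For a fixed $s_*>7$, so large that $|W|<1$ below, set
\begin{gather*}
W=\sqrt2\,(1-\chi(s/s_*))A\sin\psi,\qquad\bar w=w_0+W,\\
B(s)=\frac{\bar w(s+\delta)-\bar w(s)}\delta,\qquad J(s)=\int_s^\infty B\bar w'.
\end{gather*}
The $j$th derivative of $\bar w-1$ in $s$ is $O(A^{1+2j})$, and $sA^2\asymp\sigma/\ell$. Thus $|J|\le Ct$ and
\[
|D^j(\bar w-1)|\le C_jA\ell^{-j},\qquad|D^jB|\le C_jA^3\ell^{-j},\qquad|D^{j+1}J|\le C_jA^4\ell^{-j-1}.
\]
Fix $K$ with $|\bar w-1|<K\ell$, and define
\[
\Xi(w,z)=\kappa_1(V+J)-\kappa_1\,\chi\Big(\frac{|w-1|}{K\ell}\Big)B\cdot(w-\bar w).
\]

We check that $\Xi\in\cC^r$. By \eqref{scales}, the $j$th derivatives of the last term are $O(\ell^{r-j})$. Those of the first term are $O(t\sigma^{-j}+\ell^{r-j})$. They all tend to zero for $j<r$, and they are $O(\ell^{r-j})$ for $j\ge r-1$. So (R1) and (R2) apply. We also have $|\Xi|\le Ct$. Since $J'+B\bar w'=0$,
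\begin{equation}\label{g2}
\nabla\Xi(\bar w(s),\zeta(s))=\big(-B(s),\nabla V(\zeta(s))\big)\qquad(s\ge4).
\end{equation}

Let $a(z)$ be $\kappa_2A$ plus a fixed smooth nonnegative function that vanishes near the closed tube and is positive outside a ball. By (R1), $a\in C^\infty$. On $\RR^3\times\RR\times\RR^2$, put
\begin{gather*}
E_0(y,w,z)=\Xi(w,z)+\ip y{G(a(z),w-1)}+\tfrac13(y_1^3+y_2^3+y_3^3),\\
G(a,u)=(a^2-u^2,\ u^2-a^2+au,\ u^2-a^2-au).
\end{gather*}
Whenever $(a,u)\ne0$, some component of $G(a,u)$ is positive. Also $\partial_{y_i}E_0=G_i+y_i^2$. Writing $\rho=\|(a(z),w-1,y)\|$, we obtain by homogeneity and the choice of $\kappa_2$ that
\[
\|\nabla_yE_0\|\ge\rho^2/C,\qquad|E_0|\le C(\rho^{2/\theta}+\rho^3).
\]
Thus all critical points lie in the compact set $\{\rho=0\}$. Since $2/\theta\le3$, the energy $E_0$ has KL exponent $\theta$. Finally, for large $s$,
\begin{equation}\label{g3}
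\nabla_yE_0(0,\bar w,\zeta)=\psi'\big(\cos2\psi,\ -\cos2\psi+\sqrt2\sin\psi,\ -\cos2\psi-\sqrt2\sin\psi\big).
\end{equation}

\subsection{A third example: Letting the kernel shake}\label{ex3}
Take $\theta=2/3$ in the second example, but use $w_0$ instead of $\bar w$ in the definitions of $B$, $J$ and $\Xi$. Then $B=J=0$ for $s\ge6$. The energy $E_0$ is now $C^\infty$. It still has KL exponent $2/3$ and a compact critical set, and it satisfies \eqref{g2} and \eqref{g3}. Define
\[
h(y,w,z)=\tfrac12\|(y,w,z)\|^2-\kappa_1\,\chi\Big(\frac{|w-1|}{K\ell}\Big)\Big(W\cdot(w-1)-\tfrac12W^2\Big).
\]
The perturbation vanishes for $s\le s_*$. Its $j$th derivatives are $O(\sigma\ell^{2-j})$, uniformly in $s_*$. For large $s_*$, we therefore have $h\in C^2$ and $\frac12I\preceq\nabla^2h\preceq\frac32I$. Direct differentiation gives
\begin{equation}\label{g4}
\nabla h(0,\bar w(s),\zeta(s))=(0,w_0(s),\zeta(s))\qquad(s\ge4).
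\end{equation}

\begin{theorem}\label{main3}
Let $\delta,\mu>0$ be given, and let $R=\|\cdot\|_1$ and $x^0=p^0=0$.
\begin{itemize}
\item[(a)] For every $r\ge2$, there is a coercive $E\in\cC^r$ on $\RR^n$, $n\le6$, with KL exponent $\theta^*(r)$ and an $L$-Lipschitz gradient, $\delta L<1/2$, for which the limit points of the classical LBreI form a circle.
\item[(b)] The limit points also form a circle for some nonnegative, noncoercive $E\in C^2(\RR^4)$ with $\delta L<1/2$ and $E\le C\|\nabla E\|^2$ everywhere.
\item[(c)] The conclusion of (a) holds with $E\in C^\infty(\RR^6)$ and KL exponent $2/3$, if the Euclidean kernel is replaced by a suitable $C^2$ kernel with $\frac12I\preceq\nabla^2h\preceq\frac32I$.
\end{itemize}
In all cases Assumption \ref{ass} holds, with $2L$ in place of $L$ in (c).
\end{theorem}
\begin{proof}
For (a), use Section \ref{ex1} if $r<3$. Otherwise use Section \ref{ex2} with $\max\{r,4\}$ in place of $r$. For (b), use the unmodified energy of Section \ref{ex1} with $r=2$, which satisfies \eqref{PL}. For (c), use Section \ref{ex3}.

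\emph{Coercivity in (a) and (c).} Let the critical set and the track lie in the open ball of radius $R_1$. Put $E_1=\chi_1E_0+(1-\chi_1)\|x\|^2$, where $\chi_1(x)=\chi(\|x\|/(2R_1))$. All new critical points lie in the shell $2R_1\le\|x\|\le4R_1$. Let $\chi_2$ be a smooth cutoff equal to one near this shell and supported in $R_1<\|x\|<5R_1$. By Sard's theorem, $\nabla E_1$ has arbitrarily small regular values $b$. For small such $b$, the new critical points of $E_1-\chi_2\ip bx$ lie where $\chi_2=1$ locally, and they are nondegenerate.

This modification preserves the smoothness, the KL exponent and the gradient along the track. The Hessian is now bounded by some $L$ independent of $\delta$, as it already is in (b). Fix a small $\delta$ with $\delta L<1/2$.

\emph{The iterates.} Write $X(s)$ for $\zeta(s)$ in the first example and for $(\bar w(s),\zeta(s))$ in the other two. Then $X(4)=0$, and $X(s)$ has positive coordinates for $s>4$. We claim that, after rescaling $y$, the iterates are
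\begin{equation}\label{orbit}
x^0=0,\qquad x^k=(0,X(s_k))\quad(k\ge1).
\end{equation}
By Lemma \ref{osc}, \eqref{g1} and \eqref{g3}, the partial sums of the $y$-gradients along \eqref{orbit} are bounded. Replace $y$ by $\varepsilon y$ in the energy, with $\varepsilon\in(0,1]$ so small that these sums lie in the cube $\|\cdot\|_\infty\le1$. Call the result $E$. This does not increase $L$ or affect the other properties.

For $k\ge1$, define
\[
p^k=\Big(-\sum_{j<k}\nabla_yE(x^j),\ \mathbf 1\Big)\in\partial\|x^k\|_1,\qquad q^k=\nabla h(x^k)+\delta p^k,
\]
where $\mathbf 1$ is the all-ones vector. The $y$-part of \eqref{MD} holds by definition. For $k=0$, the remaining part holds because the corresponding gradient at the origin is $-\mathbf 1$. For $k\ge1$, it follows from Lemma \ref{track} together with \eqref{g1} or \eqref{g2}, and from \eqref{g4} in case (c). Since \eqref{MD} determines the iterates uniquely, \eqref{orbit} holds.

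The angles $\log\log s_k$ tend to infinity with increments tending to zero. Hence the iterates are bounded and their limit points form a circle.

\emph{General parameters.} Given $\delta',\mu'>0$, set $\lambda=\delta'\mu'/\delta$. The energy $(\delta/\delta')\lambda^2E(x/\lambda)$ and the kernel $\lambda^2h(x/\lambda)$ produce the iterates $\lambda x^k$. The product of the step size and the Lipschitz constant is unchanged.
\end{proof}

The examples in (a) and (c) satisfy every hypothesis of \cite[Theorem 4.2]{ZZY} except the KL property of the surrogate. In (b), gradient descent with the same step size converges linearly, whereas LBreI has $E(x^k)\asymp1/(k\log^2k)$ and its iterates do not converge.

\section{Concluding remarks}\label{s6}
We have determined when the KL assumption on the surrogate can be replaced by a KL exponent for the energy. For the classical LBreI, the exact condition is $\theta<\theta^*(r)$. For general kernels and regularizers, it is $\theta<\min\{(r-1)/r,2/3\}$.

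These are worst-case statements over all dimensions, for constant parameters, and the energies in Theorem \ref{main3} depend on $\delta$ and $\mu$. We have not determined the thresholds in dimensions below those of the examples, the sharp rates below the threshold, or whether Theorem \ref{main2} extends to total variation and the nuclear norm.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{tame}]
It suffices to treat one function at a time, with $I=[0,1]$. The functions of a given complexity form a semialgebraic family. For any $\kappa>0$, the interval splits into finitely many points and at most $N$ open intervals, with $N$ independent of $\kappa$ and $\phi$. On each of these intervals, $\phi$ is $C^1$ and satisfies either $|\phi'|\le\kappa|\phi|$ or $|\phi'|>\kappa|\phi|>0$.

Suppose that the lemma is false. Then, for every $\kappa$, some member of the family satisfies the second alternative on a closed interval of length $1/(2N)$. Let $m(\kappa)$ be the infimum of $\max|\phi|/\min|\phi|$ over all such members and intervals. This is a finite semialgebraic function of $\kappa$, and $m(\kappa)\ge e^{\kappa/(2N)}$. That is impossible, because semialgebraic functions grow at most polynomially.
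\end{proof}

\end{document}
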